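\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{prop}{\bf Proposition}
\newtheorem{assum}{\bf Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{^{\top}}

\title{\LARGE \bf A Short Stability Proof for Velocity-Aided Attitude Observers\\ with Continuous or Intermittent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits two velocity-aided attitude observers on $SO(3)$ due to Wang and Tayebi, whose almost global asymptotic stability (AGAS) was derived from almost global input-to-state stability (ISS) and a cascade theorem. First, we show that the attitude error, coupling term included, is the image of a solution of a linear differential equation in $\mathbb{R}^4$. One inequality for an indefinite quadratic form then gives both stability and almost global convergence. The result is a self-contained proof of AGAS for the continuous observer and, under the original gain condition and for each admissible sampling sequence, for the hybrid observer. The proof needs two non-collinear inertial vectors with positive weights, one of which may be gravity, but no distinct-eigenvalue condition. An example shows that the exceptional set cannot, in general, be chosen independently of the sampling sequence.
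\end{abstract}

\section{Introduction}
Aerial and underwater vehicles must infer their attitude from gyroscope readings and from body-frame observations of known directions. The static version of this task is Wahba's problem \cite{wahba}, which Davenport's method reduces to an eigenvalue problem for quaternions (see, for instance, \cite{shuster}). A standard dynamic solution is the complementary filter on $SO(3)$ of \cite{mahony}, which is almost globally asymptotically stable (AGAS). Wang and Tayebi \cite{wang} extended this filter to accelerating vehicles with linear velocity measurements. Their main result, \cite[Theorem 2]{wang}, is AGAS of a hybrid observer that receives the velocity and the vector observations only intermittently.

The error system in \cite{wang} is a cascade, in which a stable linear system drives the attitude error. The difficulty is to show that the decaying input cannot steer a set of positive measure towards the undesired equilibria. The proof in \cite{wang} locates these equilibria, isolates them through a distinct-eigenvalue condition, and uses the instability of their linearizations. It then invokes the robustness theorem of Angeli and Praly \cite{praly} to obtain almost global input-to-state stability (ISS), and concludes with a hybrid adaptation of Angeli's cascade theorem \cite{angeli}. The ISS route is also taken in later work, for instance \cite{multirate,boughellaba,tchonkeu}.

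Some recent results avoid almost global ISS. Welde, Kvalheim and Kumar \cite{welde} treat autonomous continuous-time cascades by means of chain recurrence and the stable manifold theorem. Bouazza, Berkane and Hamel \cite{bouazza} give an elementary proof for a cascade involving only a direction on the sphere $\mathbb{S}^2$. They fix the input, show that at most one solution tends to the repelling equilibrium, and apply Fubini's theorem. We also fix the input and apply Fubini's theorem. Their uniqueness step, however, is unavailable on $SO(3)$, where the undesired equilibria generically include saddles.

In this paper, we prove both stability theorems of \cite{wang} without examining the undesired equilibria at all. We represent the attitude error by a quaternion of unconstrained norm that obeys a \emph{linear} equation. The square-integrable solutions of this equation form a subspace. One differential inequality shows that this subspace is proper, that every other solution gives a convergent attitude, and that the desired equilibrium is stable. Apart from quaternion algebra, we use only basic facts on linear differential equations and Fubini's theorem. The gain conditions are those of \cite{wang}, and the distinct-eigenvalue condition is removed. As in the ISS argument, the exceptional set of the hybrid observer depends on the sampling sequence, and we show that this cannot be avoided in general.

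The ingredients have precedents. The closest is due to Berkane and Tayebi \cite[Theorem 1]{berkane}, who showed that the \emph{unforced} complementary filter is linear in Rodrigues coordinates. Our equation is a homogeneous version of theirs that remains linear under forcing. It can also be understood from two classical facts: Wahba's cost is a quadratic form in the unit quaternion \cite{shuster}, and the gradient flow of a Rayleigh quotient is a normalized linear flow \cite{helmke}. Indefinite quadratic Lyapunov functions are a standard tool in the theory of dichotomies \cite{coppel,palmer}. Our contribution is to combine these ideas into a direct proof for the forced attitude error.

\section{Preliminaries}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm, $I_n$ and $0_n$ for the $n\times n$ identity and zero matrices, and $e_1,e_2,e_3$ for the standard basis of $\mathbb{R}^3$. The smallest eigenvalue of a symmetric matrix $M$ is $\lambda_m(M)$. For $x\in\mathbb{R}^3$, the matrix $x^\times$ is defined by $x^\times y=x\times y$. The rotation by an angle $\theta$ about a unit vector $n\in\mathbb{S}^2$ is $\mathcal{R}_a(\theta,n)\in SO(3)$. The distance $|R|_I$ from a rotation $R$ of angle $\theta$ to the identity is given by $|R|_I^2=\tr(I_3-R)/4=\sin^2(\theta/2)$. The set of half-turns
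\[
\Pi:=\{\mathcal{R}_a(\pi,n): n\in\mathbb{S}^2\}
\]
is a smooth image of $\mathbb{S}^2$ in the three-dimensional manifold $SO(3)$. Hence each translate $R_*\Pi$, $R_*\in SO(3)$, has measure zero.

\subsection{Quaternions}
A quaternion is written $z=\eta+\epsilon\in\mathbb{R}\oplus\mathbb{R}^3=\mathbb{R}^4$, with scalar part $\eta$ and vector part $\im z=\epsilon$. The quaternion product is bilinear and associative, satisfies $\|pz\|=\|p\|\|z\|$, and is given on vectors by $xy=-x\T y+x\times y$. The formula $\mathcal{R}(z)x:=zxz^{-1}$ defines a homomorphism $\mathcal{R}$ from the nonzero quaternions onto $SO(3)$. It sends every nonzero real multiple of $\cos(\theta/2)+\sin(\theta/2)n$ to $\mathcal{R}_a(\theta,n)$, so
\begin{equation}\label{eq:dist}
|\mathcal{R}(z)|_I^2=\|\epsilon\|^2/\|z\|^2 .
\end{equation}
Along a nonvanishing curve $z(t)$, put $q=z^{-1}\dot z$. For fixed $x\in\mathbb{R}^3$, the derivative of $zxz^{-1}$ is $z(qx-xq)z^{-1}$, and $qx-xq=2(\im q)\times x$. Therefore
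\begin{equation}\label{eq:kin}
\tfrac{d}{dt}\mathcal{R}(z)=\mathcal{R}(z)\big(\im(2z^{-1}\dot z)\big)^\times .
\end{equation}

\subsection{Hybrid Systems and AGAS}
Following \cite{goebel}, a solution $x(t,j)$ of a hybrid system is indexed by the elapsed time $t$ and the number of jumps $j$. It is \emph{complete} if $t+j$ is unbounded on its domain. A compact set $\mathcal{A}$ is \emph{stable} if, given any neighborhood of $\mathcal{A}$, all solutions starting close enough to $\mathcal{A}$ remain in that neighborhood. It is \emph{AGAS} if, in addition, maximal solutions are complete and tend to $\mathcal{A}$ for all initial conditions outside a set of measure zero.

\section{Problem Statement}
The attitude $R\in SO(3)$ and the inertial velocity $v\in\mathbb{R}^3$ of a rigid body obey
\begin{equation}\label{eq:plant}
\dot R=R\omega^\times,\qquad \dot v=g+Ra .
\end{equation}
The gravity vector $g$ is known, and the angular velocity $\omega$ and the accelerometer output $a$ are available at all times. The remaining measurements are $v_m=R\T v$ and $b_i=R\T r_i$, where $r_1,\dots,r_N$ are known constant vectors and $N\ge1$. We set $r_{N+1}:=g$, choose weights $\rho_1,\dots,\rho_{N+1}\ge0$, and define
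\[
\bar Q:=-\sum_{i=1}^{N+1}\rho_i(r_i^\times)^2 .
\]
Equivalently, $\bar Q=\tr(Q)I_3-Q$ with $Q=\sum_i\rho_ir_ir_i\T$.

\begin{assum}\label{as:Q}
The matrix $\bar Q$ is positive definite.
\end{assum}

Since $x\T\bar Qx=\sum_i\rho_i\|r_i\times x\|^2$, this says that two of the vectors with positive weights are non-collinear. The theorems of \cite{wang} use this hypothesis through \cite[Proposition 1]{wang}, which also requires three distinct eigenvalues. Our objective is to prove those theorems with Assumption \ref{as:Q} as the only condition on $\bar Q$.

\section{Main Results}
\subsection{Stability Analysis Using Continuous Measurements}
The continuous observer of \cite{wang} is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat R}&=\hat R(\omega+k_o\hat R\T\sigma_R)^\times,\\
\dot{\hat v}&=k_o\sigma_R^\times\hat v+\hat g+\hat Ra+k_v(\hat Rv_m-\hat v),\\
\dot{\hat g}&=k_o\sigma_R^\times\hat g+k_g(\hat Rv_m-\hat v),
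\end{aligned}
\end{equation}
with $\sigma_R=\sum_{i=1}^N\rho_i(\hat Rb_i)\times r_i+\rho_{N+1}\hat g\times g$. The estimation errors are $\tilde R=R\hat R\T$, $\tilde v=v-\tilde R\hat v$ and $\tilde g=g-\tilde R\hat g$. Differentiating them along \eqref{eq:plant} and \eqref{eq:obs} gives
\begin{equation}\label{eq:att}
\begin{aligned}
\dot{\tilde R}&=-k_o\tilde R\,\sigma(\tilde R,u)^\times,\\
\sigma(\tilde R,u)&:=\sum_{i=1}^{N+1}\rho_i\big(\tilde R\T(r_i-u_i)\big)\times r_i ,
\end{aligned}
\end{equation}
with input $u=(u_1,\dots,u_{N+1})=(0,\dots,0,\tilde g)$, and
\begin{equation}\label{eq:lin}
\dot\zeta=(A-KC)\zeta ,
\end{equation}
where $\zeta=(\tilde v,\tilde g)\in\mathbb{R}^6$ and
\[
A=\begin{bmatrix}0_3&I_3\\0_3&0_3\end{bmatrix},\quad
C=\begin{bmatrix}I_3&0_3\end{bmatrix},\quad
K=\begin{bmatrix}k_vI_3\\k_gI_3\end{bmatrix}.
\]

The hybrid observer will lead to \eqref{eq:att} as well. We therefore study this equation for any $k_o>0$ and any piecewise continuous input $u$ on $[0,\infty)$. Differential relations are understood to hold away from the discontinuities of $u$. Define
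\[
\lambda:=k_o\lambda_m(\bar Q),\qquad
d(t):=k_o\sum_{i=1}^{N+1}\rho_i\|r_i\|\|u_i(t)\| .
\]

\begin{lem}\label{lem:lift}
Let $z=\eta+\epsilon$ be a nonzero solution of the linear equation
\begin{equation}\label{eq:lift}
2\dot z=\lambda z-2k_o\bar Q\epsilon+k_o\sum_{i=1}^{N+1}\rho_i\,u_izr_i ,
\end{equation}
where $u_izr_i$ is a quaternion product. Then $\tilde R=\mathcal{R}(z)$ solves \eqref{eq:att}, and every solution of \eqref{eq:att} has this form.
\end{lem}
\begin{proof}
By linearity, $z$ exists on $[0,\infty)$ and never vanishes. We have $(zr_i-r_iz)r_i=2(\epsilon\times r_i)\times r_i=2(r_i^\times)^2\epsilon$, so $-2\bar Q\epsilon=\sum_i\rho_i(zr_i-r_iz)r_i$. Multiplying \eqref{eq:lift} on the left by $z^{-1}$ thus gives
\[
2z^{-1}\dot z=\lambda+k_o\sum_{i=1}^{N+1}\rho_i\big(r_i-\tilde R\T(r_i-u_i)\big)r_i .
\]
The vector part of the right-hand side is $-k_o\sigma(\tilde R,u)$, and \eqref{eq:kin} yields \eqref{eq:att}. The last claim holds because $\mathcal{R}$ is onto and solutions of \eqref{eq:att} are unique.
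\end{proof}

The term $\lambda z$ only rescales $z$ and has no effect on $\tilde R$. It is included so that, when $u=0$, the scalar part grows while the vector part decays. This is what drives the next result.

\begin{prop}\label{prop:key}
Under Assumption \ref{as:Q}, system \eqref{eq:att} with $k_o>0$ and piecewise continuous $u$ has the following properties.
\begin{itemize}
\item[1)] Let $0<\delta\le\frac12$ and $T\ge0$. If $|\tilde R(T)|_I^2<\delta$ and $d(t)\le\lambda\delta$ for all $t\ge T$, then $|\tilde R(t)|_I^2<\delta$ for all $t\ge T$.
\item[2)] If $u(t)\to0$, there is a rotation $R_*$, depending on $u$, such that $\tilde R(t)\to I_3$ whenever $\tilde R(0)\notin R_*\Pi$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

The first consequence is \cite[Theorem 1]{wang}.

\begin{thm}\label{thm:cont}
Let Assumption \ref{as:Q} hold and let $k_o,k_v,k_g>0$. Then $(I_3,0)$ is AGAS for the cascade \eqref{eq:att}--\eqref{eq:lin} with $u=(0,\dots,0,\tilde g)$.
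\end{thm}
\begin{proof}
See Appendix \ref{app:cont}.
\end{proof}

\begin{rem}
Assumption \ref{as:Q} is necessary. If $\bar Qn=0$ for some $n\in\mathbb{S}^2$, then $U=\mathcal{R}_a(\theta,n)$ fixes every $r_i$ with $\rho_i>0$, so $\sigma(\tilde RU,u)=U\T\sigma(\tilde R,u)$. Hence $\tilde R(t)U$ solves \eqref{eq:att} whenever $\tilde R(t)$ does. For any given input, at most one initial attitude on each circle $\{\tilde R(0)\mathcal{R}_a(\theta,n):\theta\in\mathbb{R}\}$ then leads to $I_3$, which rules out AGAS.
\end{rem}

\subsection{Stability Analysis Using Intermittent Measurements}
Suppose now that $v_m$ and the $b_i$ arrive only at instants $t_1<t_2<\cdots$, subject to the condition imposed in \cite{wang}.

\begin{assum}\label{as:T}
For some constants $0<T_m\le T_M$, one has $t_1\in[0,T_M]$ and $h_k:=t_{k+1}-t_k\in[T_m,T_M]$ for all $k\ge1$.
\end{assum}

The hybrid observer of \cite{wang} has additional states $\hat r_1,\dots,\hat r_N$ and uses $\sigma_R=\sum_{i=1}^N\rho_i\hat r_i\times r_i+\rho_{N+1}\hat g\times g$. It flows between the sampling instants and jumps at them according to
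\[
\begin{aligned}
\dot{\hat R}&=\hat R(\omega+k_o\hat R\T\sigma_R)^\times, & \hat R^+&=\hat R,\\
\dot{\hat v}&=k_o\sigma_R^\times\hat v+\hat g+\hat Ra, & \hat v^+&=\hat v+k_v(\hat Rv_m-\hat v),\\
\dot{\hat g}&=k_o\sigma_R^\times\hat g, & \hat g^+&=\hat g+k_g(\hat Rv_m-\hat v),\\
\dot{\hat r}_i&=k_o\sigma_R^\times\hat r_i, & \hat r_i^+&=\hat r_i+k_r(\hat Rb_i-\hat r_i).
\end{aligned}
\]
Let $\tilde r_i=r_i-\tilde R\hat r_i$ and $\bar\zeta=(\tilde v,\tilde g,\tilde r_1,\dots,\tilde r_N)$, and let $\tau$ be the time remaining until the next sample. The error system on $SO(3)\times\mathbb{R}^{3N+6}\times[0,T_M]$ is
\begin{equation}\label{eq:hyb}
\underbrace{\begin{aligned}
\dot{\tilde R}&=-k_o\tilde R\,\sigma(\tilde R,u)^\times\\
\dot{\bar\zeta}&=\bar A\bar\zeta\\
\dot\tau&=-1
\end{aligned}}_{\tau\in[0,T_M]}
\qquad
\underbrace{\begin{aligned}
\tilde R^+&=\tilde R\\
\bar\zeta^+&=A_g\bar\zeta\\
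\tau^+&\in[T_m,T_M]
\end{aligned}}_{\tau=0}
\end{equation}
where $u=(\tilde r_1,\dots,\tilde r_N,\tilde g)$ and
\[
\bar A=\diag(A,0_{3N}),\quad A_g=\diag\big(I_6-KC,(1-k_r)I_{3N}\big).
\]
Here $t_1=\tau(0,0)$, and the successive reset values of $\tau$ form the \emph{sampling sequence} $(h_k)$. An initial condition and a sampling sequence determine exactly one maximal solution. The following statement contains \cite[Theorem 2]{wang}.

\begin{thm}\label{thm:hyb}
Let Assumptions \ref{as:Q} and \ref{as:T} hold and let $k_o,k_v,k_g,k_r>0$. Suppose that some $P=P\T>0$ satisfies
\begin{equation}\label{eq:lmi}
A_g\T e^{\bar A\T h}Pe^{\bar Ah}A_g-P<0,\quad\forall h\in[T_m,T_M].
\end{equation}
Then $\mathcal{A}:=\{I_3\}\times\{0\}\times[0,T_M]$ is AGAS for \eqref{eq:hyb} for each sampling sequence. More precisely:
\begin{itemize}
\item[1)] All maximal solutions are complete, and $\mathcal{A}$ is stable, uniformly over all sampling sequences.
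\item[2)] For each sampling sequence and each $\bar\zeta(0,0)$ and $\tau(0,0)$, there is a rotation $R_*$ such that the solution tends to $\mathcal{A}$ whenever $\tilde R(0,0)\notin R_*\Pi$.
\item[3)] For each sampling sequence, the initial conditions whose solutions do not tend to $\mathcal{A}$ form a set of measure zero.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:hyb}.
\end{proof}

\begin{rem}
The sampling instants in \cite[Assumption 1]{wang} form a given sequence, and the exceptional set in \cite[Definition 1]{wang} depends on the input. Theorem \ref{thm:hyb} makes this order of quantifiers explicit. Section \ref{sec:ex} shows that the statement with one exceptional set for all sampling sequences is false in general.
\end{rem}

\begin{rem}
The error systems displayed in \cite[(15), (23)]{wang} have $\frac12\sigma(\tilde R,2u)$ in place of $\sigma(\tilde R,u)$, because the term written there as $\psi(Q\tilde R)$ equals $\frac12\sigma(\tilde R,0)$. They coincide with our systems for the gain $k_o/2$ and the linear state $2\zeta$ or $2\bar\zeta$. Theorems \ref{thm:cont} and \ref{thm:hyb} therefore cover those systems too.
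\end{rem}

\section{Example}\label{sec:ex}
This section is not used in the proofs of the theorems. We exhibit a nonempty open set of initial conditions, each of which fails to converge for some periodic sampling sequence.

Take $N=1$, $r_1=e_1$, $g=-9.81e_3$ and $\rho_1=\rho_2=1$, so that $\bar Q$ has distinct positive eigenvalues. Let $k_v=k_g=1$, $k_r=\frac12$ and $T_m=1$. The eigenvalues of $e^{\bar A}A_g$ are $0$ and $\frac12$. Hence some $P>0$ satisfies \eqref{eq:lmi} at $h=1$ and, by continuity, on $[1,T_M]$ for some $T_M>1$. Consider the sequences $h_k\equiv h\in[1,T_M]$.

Start from $\tau=0$, $\tilde v=\tilde g=0$ and $\tilde r_1=-2e_2$. Then $u=(-\beta e_2,0)$ with $\beta(t)=2^{-\lfloor t/h\rfloor}$, and $\tilde R=\mathcal{R}_a(\pi+\phi,e_3)$ solves \eqref{eq:att} when
\[
\dot\phi=k_o(\sin\phi-\beta\cos\phi).
\]
Once $\beta\le\frac12$, the right-hand side is positive at $\pi/6$ and negative at $-\pi/6$, modulo $2\pi$. The intervals $J=[\pi/6,11\pi/6]$ and $-J$ are then forward invariant. Solutions in $\pm J$ tend to $\pm\pi$, since $\beta\to0$ and $\sin\phi$ has the sign of $\pm\pi-\phi$ on $\pm J$.

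With $\beta\equiv1$, the solution starting at $\pi/6$ decreases towards $-3\pi/4$. Choose $k_o$ so large that it passes $-\pi/6$ in time less than $T_M-1$. Then choose $\phi(0)$ so that $\phi(1)=\pi/6$. This choice does not depend on $h$, because $\beta=1$ on $[0,1)$. For $h=1$ we obtain $\phi\to\pi$, and for $h=T_M$ we obtain $\phi\to-\pi$. The corresponding solution of \eqref{eq:lift} has direction
\[
z/\|z\|=\cos\tfrac{\pi+\phi}{2}+e_3\sin\tfrac{\pi+\phi}{2},
\]
which tends to $-1$ and to $+1$, respectively. So, for all large $T$, we have $-\eta(T)>\|\epsilon(T)\|$ when $h=1$ and $\eta(T)>\|\epsilon(T)\|$ when $h=T_M$.

By the bound \eqref{eq:decay} in Appendix \ref{app:hyb}, we can fix such a $T$ for which $d\le\lambda/2$ on $[T,\infty)$, for all $h$ and all initial conditions near the chosen one. The input depends continuously in $L^1[0,t]$ on $h$ and on the initial condition, so $z(t)$ is continuous in these data when $z(0)$ is chosen continuously. The two strict inequalities therefore persist on a neighborhood of the chosen initial condition in the full state space.

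Fix any point of this neighborhood, and let $H_\pm$ be the set of $h\in[1,T_M]$ for which $\pm\eta(t)>\|\epsilon(t)\|$ at some $t\ge T$. Both sets are nonempty and relatively open. They are disjoint: by item 1) of Proposition \ref{prop:key} with $\delta=\frac12$, the inequality $|\eta|>\|\epsilon\|$ persists once it holds, so $\eta$ cannot then change sign. Since $[1,T_M]$ is connected, some $h$ lies in neither set. For this sampling period, $|\tilde R(t)|_I^2\ge\frac12$ for all $t\ge T$.

\section{Conclusion}
The forced attitude error of the observers in \cite{wang} is the image of a linear system in $\mathbb{R}^4$, and their almost global stability follows from one quadratic inequality for that system. The argument needs $\bar Q>0$ and the original gain conditions, and applies to each admissible sampling sequence. It also locates the exceptional attitudes: for a fixed decaying input, they lie in a translate of the set of half-turns. The linearity comes from the form of the innovation term. We have not reproved almost global ISS for arbitrary input matrices \cite[Proposition 1]{wang}, which the stability theorems turn out not to need.

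\appendix

\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}
Write $\tilde R=\mathcal{R}(z)$ as in Lemma \ref{lem:lift}. For $0<\delta\le\frac12$, let
\[
W_\delta:=\delta\eta^2-(1-\delta)\|\epsilon\|^2=\|z\|^2\big(\delta-|\tilde R|_I^2\big),
\]
where the second equality is \eqref{eq:dist}. The last term of \eqref{eq:lift} has norm at most $d\|z\|$, and $\dot W_\delta$ is the inner product of $2\dot z$ with $\delta\eta-(1-\delta)\epsilon$, which has norm at most $\|z\|$. Since $k_o\bar Q\ge\lambda I_3$ and $1-\delta\ge\delta$, it follows that
\begin{align}
\dot W_\delta&\ge\lambda\delta\eta^2+(1-\delta)\,\epsilon\T(2k_o\bar Q-\lambda I_3)\epsilon-d\|z\|^2\nonumber\\
&\ge(\lambda\delta-d)\|z\|^2 .\label{eq:key}
\end{align}

Under the hypotheses of item 1), $W_\delta$ is positive at time $T$ and nondecreasing afterwards. This proves item 1).

For item 2), we have $d(t)\to0$. Since \eqref{eq:lift} is linear, the set
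\[
L:=\Big\{z(0)\in\mathbb{R}^4:\int_0^\infty\|z(t)\|^2dt<\infty\Big\}
\]
is a linear subspace. Suppose that $z(0)\notin L$. For each $\delta\in(0,\frac12]$, inequality \eqref{eq:key} gives $\dot W_\delta\ge\frac12\lambda\delta\|z\|^2$ for large $t$, so $W_\delta\to+\infty$. Thus $|\tilde R(t)|_I^2<\delta$ for large $t$, and $\tilde R(t)\to I_3$ because $\delta$ is arbitrary.

The subspace $L$ is proper. Indeed, choose $T$ with $d\le\lambda/2$ on $[T,\infty)$, and take the solution of \eqref{eq:lift} on $[0,\infty)$ with $z(T)=1$. By \eqref{eq:key}, it satisfies $\|z\|^2\ge W_{1/2}\ge\frac12$ on $[T,\infty)$, so it is not square integrable.

Hence $L$ is orthogonal to some unit quaternion $p$. The inner product of $p$ and $z$ is the scalar part of $p^{-1}z$. For nonzero $z\in L$ this scalar part vanishes, so $\mathcal{R}(p^{-1}z)\in\Pi$, that is, $\mathcal{R}(z)\in\mathcal{R}(p)\Pi$. Item 2) follows with $R_*=\mathcal{R}(p)$.

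\subsection{Proof of Theorem \ref{thm:cont}}\label{app:cont}
The characteristic polynomial of $A-KC$ is $(s^2+k_vs+k_g)^3$, which is Hurwitz. Thus $\zeta(t)\to0$ and $\|\zeta(t)\|\le c\|\zeta(0)\|$ for a constant $c$. Given $\delta\in(0,\frac12]$, a small enough $\zeta(0)$ therefore ensures $\|\zeta\|<\delta$ and $d\le\lambda\delta$ at all times. Item 1) of Proposition \ref{prop:key}, with $T=0$, gives stability.

The set of initial conditions for which $\tilde R(t)\to I_3$ is
\begin{equation}\label{eq:borel}
\bigcap_{m=1}^\infty\ \bigcup_{l=1}^\infty\ \bigcap_{t\ge l}\big\{|\tilde R(t)|_I\le1/m\big\}.
\end{equation}
It is a Borel set, since the innermost intersection is closed by continuous dependence on initial conditions. By item 2) of Proposition \ref{prop:key}, its complement has a null section in $SO(3)$ for each $\zeta(0)$. Fubini's theorem shows that the complement has measure zero.

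\subsection{Proof of Theorem \ref{thm:hyb}}\label{app:hyb}
The flow of $\bar\zeta$ is linear, $SO(3)$ is compact, and $T_m\le h_k\le T_M$. So every maximal solution is complete, with both $t$ and $j$ tending to infinity.

We bound $\bar\zeta$ by the discrete-time form of the Lyapunov argument in \cite{ferrante,wang}. Let $\|x\|_P^2=x\T Px$. By \eqref{eq:lmi} and compactness, there is $\mu\in(0,1)$ such that $\|e^{\bar Ah}A_gx\|_P\le\mu\|x\|_P$ for all $x$ and all $h\in[T_m,T_M]$. The values $x_k:=\bar\zeta(t_k,k-1)$ just before the jumps satisfy $x_{k+1}=e^{\bar Ah_k}A_gx_k$, so $\|x_k\|_P\le\mu^{k-1}\|x_1\|_P$. Since $e^{\bar As}$ is bounded for $s\in[0,T_M]$, we obtain
\begin{equation}\label{eq:decay}
\|\bar\zeta(t,j)\|\le c\,\mu^j\|\bar\zeta(0,0)\|
\end{equation}
with one constant $c$ for all solutions.

The attitude error does not jump. As a function of $t$, it solves \eqref{eq:att} with a piecewise continuous input $u$ that consists of components of $\bar\zeta$ and does not depend on $\tilde R(0,0)$. Given $\delta\in(0,\frac12]$, the bound \eqref{eq:decay} shows that a small enough $\bar\zeta(0,0)$ ensures $\|\bar\zeta\|<\delta$ and $d\le\lambda\delta$ at all times, for every sampling sequence. It also shows that $u(t)\to0$ for every $\bar\zeta(0,0)$. Items 1) and 2) of Proposition \ref{prop:key} now give items 1) and 2) of the theorem.

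Finally, fix the sampling sequence. A change of $\tau(0,0)$ shifts all sampling instants by the same amount, so $u$ depends continuously in $L^1[0,t]$ on $(\bar\zeta(0,0),\tau(0,0))$. By Gr\"onwall's inequality applied to \eqref{eq:lift}, $\tilde R(t)$ is continuous in the initial condition. The set \eqref{eq:borel} is thus again Borel, and item 3) follows from item 2) by Fubini's theorem.

\begin{thebibliography}{99}
\bibitem{wahba} G. Wahba, ``A least squares estimate of satellite attitude,'' \emph{SIAM Review}, vol. 7, no. 3, p. 409, 1965.

\bibitem{shuster} M. D. Shuster and S. D. Oh, ``Three-axis attitude determination from vector observations,'' \emph{Journal of Guidance and Control}, vol. 4, no. 1, pp. 70--77, 1981.

\bibitem{mahony} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Transactions on Automatic Control}, vol. 53, no. 5, pp. 1203--1218, 2008.

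\bibitem{wang} M. Wang and A. Tayebi, ``Nonlinear attitude estimation using intermittent linear velocity and vector measurements,'' arXiv:2109.10872, 2021.

\bibitem{praly} D. Angeli and L. Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Transactions on Automatic Control}, vol. 56, no. 7, pp. 1582--1592, 2011.

\bibitem{angeli} D. Angeli, ``An almost global notion of input-to-state stability,'' \emph{IEEE Transactions on Automatic Control}, vol. 49, no. 6, pp. 866--874, 2004.

\bibitem{multirate} M. Wang and A. Tayebi, ``Nonlinear attitude estimation using intermittent and multi-rate vector measurements,'' arXiv:2210.11510, 2022.

\bibitem{boughellaba} M. Boughellaba, A. Tayebi, J. R. Forbes, and S. Berkane, ``Nonlinear observer design for visual-inertial odometry,'' arXiv:2601.07156, 2026.

\bibitem{tchonkeu} M. Nyoba Tchonkeu, S. Berkane, and T. Hamel, ``Attitude estimation using inertial and barometric measurements,'' arXiv:2607.13254, 2026.

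\bibitem{welde} J. Welde, M. D. Kvalheim, and V. Kumar, ``A compositional approach to certifying the almost global asymptotic stability of cascade systems,'' arXiv:2303.15535, 2023.

\bibitem{bouazza} T. Bouazza, S. Berkane, and T. Hamel, ``A geometric observer for visual--inertial odometry using optical-flow constraints,'' arXiv:2611.20098, 2026.

\bibitem{berkane} S. Berkane and A. Tayebi, ``On the design of attitude observers on the special orthogonal group $SO(3)$,'' arXiv:1606.06208, 2016.

\bibitem{helmke} U. Helmke and J. B. Moore, \emph{Optimization and Dynamical Systems}. Springer, 1994.

\bibitem{coppel} W. A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Mathematics, vol. 629. Springer, 1978.

\bibitem{palmer} K. J. Palmer, ``Two linear systems criteria for exponential dichotomy,'' \emph{Annali di Matematica Pura ed Applicata}, vol. 124, pp. 199--216, 1980.

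\bibitem{goebel} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{ferrante} F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech, ``State estimation of linear systems in the presence of sporadic measurements,'' \emph{Automatica}, vol. 73, pp. 101--109, 2016.
\end{thebibliography}

\end{document}
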